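# Policy Iteration under Sobolev Bellman Completeness Converges at a Factorial Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized policy iteration attains the regression rate when the Bellman operators of greedy policies preserve a Sobolev space $\mathbb W^k$ on a $d$-dimensional state space, with $2k>d$. We ask what this statistical assumption implies about the number of iterations. We show that it replaces the usual geometric convergence by factorial convergence: after $N$ iterations the worst-case loss is $(N!)^{-\min(1,k/d)+o(1)}$. No action-gap, mixing or concentrability condition is added. With effective horizon $H$, the worst-case number of iterations needed to reduce the loss by a factor $e^{-L}$ is $H+L/\log L$, up to powers of $\log H$, in place of the classical $HL$. The upper bounds come from a new error propagation inequality that applies to any policy evaluation procedure.

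## 1 Introduction

Performance bounds for approximate policy iteration have two terms. One accounts for the errors of policy evaluation, and the other for stopping after finitely many iterations. Regularity of the problem is normally used to reduce the first term. The second is obtained from the contraction property, and it decays geometrically whatever the regularity.

The analysis of regularized policy iteration by Farahmand et al. [4; 5] has this form. Their evaluation methods, REG-BRM and REG-LSTD, work in a Sobolev space of order $k$. The key assumption is that Bellman operators map this space boundedly into itself, a property now called Bellman completeness. With $n$ samples per iteration and discount factor $\gamma$, the loss after $N$ iterations is then of order $n^{-k/(2k+d)}+\gamma^{N/2}$, up to logarithms.

In this paper we ask whether the assumption that gives the first term also improves the second. The question is natural because the assumption must hold for greedy policies, and a policy that is greedy for a Sobolev function can switch actions on an arbitrary closed set. We find that the worst-case contraction per iteration of exact policy iteration, averaged geometrically over $N$ iterations, is of order

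$$
\rho_N=\begin{cases}N^{-k/d}, & d/2<k<d,\\ \log(eN)/N, & k=d,\\ 1/N, & k>d.\end{cases}\tag{1}
$$

Thus smoothness accelerates the iteration until $k=d$, and further derivatives do not improve the exponent. The acceleration is present after $O(H\log H)$ iterations, where $H=1/(1-\gamma)$, and it persists under evaluation errors.

To our knowledge, this is the first global superlinear rate for policy iteration with hard greedy updates on continuous state spaces that needs no condition on the action gaps. The error propagation bounds of [15; 1; 6] are geometric. Puterman and Brumelle [17] and Santos and Rust [19] obtain superlinear rates by viewing policy iteration as Newton's method, under conditions that make the greedy policy depend regularly on the value function. Farahmand [3] obtains faster statistical rates by assuming that small action gaps are rare. We assume neither.

For $S$ states and a fixed number of actions, the work of Ye [21], Hansen et al. [10] and Scherrer [20] gives termination in $O(SH\log H)$ iterations. We borrow their observation that an action is discarded once the loss falls below its gap, but we cannot count discarded actions. For Newton's method in a single variable, bounds of the form $L/\log L$ go back to Radzik [18]. Exponential lower bounds for policy iteration are known [7; 11], and superpolynomial ones hold even for deterministic problems [22]. Our lower bound on the horizon dependence uses delay lanes in the spirit of Friedmann [9] and a clocked circuit in the spirit of Fearnley and Savani [8]. Its role here is to show that slow progress is possible while the smoothness and concentrability constants stay bounded.

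## 2 Preliminaries

We consider a Markov decision process (MDP) with actions $a_1,\dots,a_M$, expected reward $r$, and next-state distribution $P_z$ at the state-action pair $z=(x,a)$.

**Assumption A1 (MDP Regularity)** The state space is $\mathcal X=[0,1]^d$, $M\ge2$, $|r|\le R_{\max}$, and $1/2\le\gamma<1$.

All functions and kernels are Borel measurable, policies are deterministic, and $\|\cdot\|$ is the supremum norm. For a function $f$ on $\mathcal X$ and a measure $\mu$, write $\mu(f)=\int f\,d\mu$ and

$$
(Pf)(z)=P_z(f),\qquad (P_af)(x)=(Pf)(x,a),\qquad (P_\pi f)(x)=(Pf)(x,\pi(x)).
$$

The Bellman operator of $\pi$ is $T^\pi Q=r+\gamma P[Q(\cdot,\pi(\cdot))]$. The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings.

Approximate policy iteration starts from any $\pi_0$. At iteration $i$ it computes a bounded function $Q_i$ and takes $\pi_{i+1}$ greedy for $Q_i$. We define the loss, the Bellman residual and the size of the residual by

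$$
t_i=\|Q^*-Q^{\pi_i}\|,\qquad \varepsilon_i=Q_i-T^{\pi_i}Q_i,\qquad \beta_i=\big\|P\max_a|\varepsilon_i(\cdot,a)|\big\|.
$$

The iteration is *exact* if $Q_i=Q^{\pi_i}$ [12]. In that case $V^{\pi_i}$ increases with $i$.

For a probability measure $\nu$ on $\mathcal X$, let $C_\nu=\sup_z\|dP_z/d\nu\|_{L^\infty(\nu)}$ be the usual concentrability coefficient. We use the smaller quantities

$$
\chi_\nu=\sup_z\int\Big(\frac{dP_z}{d\nu}\Big)^2d\nu,\qquad \chi=\inf_\nu\chi_\nu,\qquad
\Lambda(N)=\sup\Big\{\sum_{i=1}^N\|Pw_i\|:\ w_i\ge0,\ \sum_{i=1}^Nw_i\le1\Big\}.
$$

We set $C_\nu=\chi_\nu=\infty$ if some density does not exist. Both $\chi_\nu$ and $\Lambda(N)$ are at most $C_\nu$. With $\|Q\|_\nu^2=M^{-1}\sum_a\nu(Q(\cdot,a)^2)$, the Cauchy–Schwarz inequality gives

$$
\beta_i\le\sqrt{M\chi_\nu}\,\|\varepsilon_i\|_\nu.\tag{2}
$$

## 3 Bellman Operators that Preserve Smoothness

Fix a real $k>d/2$. Let $\mathbb W^k$ be the space of restrictions to $\mathcal X$ of functions in the $L^2$ Sobolev space of order $k$ on $\mathbb R^d$, with the quotient norm $J_k$. It is a Hilbert space that embeds continuously in $C(\mathcal X)$. Put $J(Q)=\max_aJ_k(Q(\cdot,a))$.

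**Assumption A2 (Smoothing)** For every action $a$, $r(\cdot,a)\in\mathbb W^k$ and $J_k(P_af)\le B\|f\|$ for all bounded $f$.

This is a reformulation of Assumption A2(4) of [4], required uniformly over greedy policies. We use the affine form adopted in [5], since the homogeneous form, applied to $Q=0$, forces $r=0$.

**Proposition 1.** *Assumption A2 holds for some $B$ if and only if there is $B'<\infty$ such that*

$$
J(T^\pi Q)\le B'(1+J(Q))
$$

*for all $Q\in(\mathbb W^k)^M$ and all $\pi$ that are greedy for some element of $(\mathbb W^k)^M$, with ties given to the lowest index.*

A finite-dimensional analogue appears in Jin et al. [13]. All proofs are in the appendices.

## 4 Theoretical Analysis

We first bound the propagation of errors in terms of $\Lambda$ and $\chi$ (Theorem 2). We then estimate these coefficients from smoothness (Lemma 3). Theorem 4 combines the two and gives the lower bounds.

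**Theorem 2 (Error Propagation).** *Let A1 hold and let $\chi<\infty$. Put $\kappa_0=1$ and, for $N\geq1$,*

$$
S(N)=80M\Big[\Lambda(N)+2\sqrt M\,\chi H(3+\log H)\Big],\qquad
\kappa_N=\min\Big\{1-\frac1{2H},\ \frac{S(N)}N\Big\}^N.
$$

*Every run of approximate policy iteration satisfies*

$$
t_N\le\max\Big\{\kappa_Nt_0,\ \ 8H^2\max_{0\le i<N}\kappa_{N-1-i}\,\beta_i\Big\}.\tag{3}
$$

*If the iteration is exact and $t_N>0$, then $\sum_{i<N}t_{i+1}/t_i\le S(N)$.*

The theorem uses no smoothness. If $C_\nu<\infty$ for some $\nu$, it says that the contraction ratios of exact policy iteration are *summable*, with sum $O(C_\nu H\log H)$ for fixed $M$. This is the order of the finite-state termination bound of [20], with $C_\nu$ in place of the number of states.

From now on, $c$ and $C$ denote positive constants that depend only on $k,d,M,B$.

**Lemma 3 (Concentrability from Smoothness).** *Under A1 and A2, $\chi\le C$ and $\Lambda(N)\le CN\rho_N$.*

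Let $\mathcal R_N$ be the supremum of $t_N/t_0$ over all exact runs with $t_0>0$, on all MDPs that satisfy A1 and A2 with the given $k,d,M,B,\gamma$.

**Theorem 4 (Convergence Result).** *For all $N\ge1$,*

$$
\mathcal R_N\le\Big[C\Big(\rho_N+\frac{H\log H}{N}\Big)\Big]^N,\tag{4}
$$

*and the same bound holds for $\kappa_N$ in each of these MDPs. There is $B_0=B_0(k,d)$ such that, if $B\ge B_0$, then*

$$
\mathcal R_N\ge(c\rho_N)^N\quad\text{for all }N\ge1,\tag{5}
$$

$$
\mathcal R_N\ge\tfrac12\quad\text{for all }1\le N\le cH/(\log H)^{7k+15}.\tag{6}
$$

*The lower bounds hold under every tie-breaking rule. The MDPs used for (6) have $C_\nu\le43$ for some $\nu$.*

**Corollary 5 (Iteration Complexity).** *Let $B\ge B_0$, and let $N(L)$ be the least $N$ with $\mathcal R_N\le e^{-L}$. For all $L\ge3$,*

$$
\frac{c}{(\log H)^{7k+15}}\Big(H+\frac L{\log L}\Big)\le N(L)\le C\Big(H+\frac L{\log L}\Big)\log H.
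$$

*For fixed $\gamma$, we have $\mathcal R_N^{1/N}\asymp\rho_N$, and $N(L)\sim\max(1,d/k)\,L/\log L$ as $L\to\infty$.*

These results apply directly to regularized policy iteration. Under their sampling assumptions, Theorem 2 of [4] and a union bound state that, with probability at least $1-\delta$, REG-BRM and REG-LSTD achieve

$$
\max_{i<N}\|\varepsilon_i\|_\nu\le\delta_n,\qquad \delta_n=O\Big(\big(\tfrac{\log n}{n}\big)^{\frac k{2k+d}}+\big(\tfrac{\log(N/\delta)}n\big)^{\frac12}\Big).
$$

Whenever this event holds, (2) and (3) give

$$
\|Q^*-Q^{\pi_N}\|\le\max\Big\{2HR_{\max}\kappa_N,\ 8H^2\sqrt{M\chi_\nu}\,\delta_n\Big\}.
$$

We draw three conclusions.

1. For fixed $\gamma$, the first term reaches the regression rate after $(1+o(1))\frac{\max(k,d)}{2k+d}\frac{\log n}{\log\log n}$ iterations. The geometric bound asks for order $\log n$ iterations, each with a new sample.
2. The statistical term keeps its factor $H^2$, and $C_\nu$ is replaced by the smaller $\chi_\nu$.
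3. By (3), old evaluation errors are also forgotten at the factorial rate.

## 5 Conclusions and Future Work

The smoothness assumption behind regularized policy iteration controls the speed of the iteration as well as the accuracy of each evaluation. For fixed discount we determined the worst-case rate up to a factor $C^N$, with a change of regime at $k=d$. Up to powers of $\log H$, the horizon and the accuracy contribute additively to the number of iterations.

We have not determined the correct power of $\log H$. Our hard instances also depend on $N$ or on $\gamma$, so they leave open the slowest rate of a single fixed MDP. Finally, the proof sums over the action gaps at each state, and continuous action spaces would need a different argument.

## Appendix A: Proofs of Proposition 1 and Lemma 3

**Proof of Proposition 1.** Under A2, the stated bound follows from the Sobolev embedding.

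Conversely, $r=T^\pi0$ is in $(\mathbb W^k)^M$. Every closed set $A\subset\mathcal X$ is the zero set of a smooth $g\ge0$. The greedy policy $\pi$ for $(0,g,-1,\dots,-1)$ chooses $a_1$ exactly on $A$. For $Q=(1,0,\dots,0)$ we have $T^\pi Q-T^\pi0=\gamma P\mathbb I_A$. Hence $J(P\mathbb I_A)\le B_1$, with $B_1$ independent of $A$.

Consider the class of $f:\mathcal X\to[0,1]$ with $J(Pf)\le B_1$. It is convex. It is also closed under pointwise sequential limits, by dominated convergence, weak compactness of balls in $\mathbb W^k$, and continuity of point evaluations. It contains each continuous $f:\mathcal X\to[0,1]$, as the limit of $s^{-1}\sum_{j=1}^s\mathbb I_{\{f\ge j/s\}}$. It therefore contains all Borel $f:\mathcal X\to[0,1]$, and A2 holds with $B=2B_1$. □

**Proof of Lemma 3.** We use the little Grothendieck theorem [16, Section 5]. It states that if $G$ is a bounded linear map from real $C(\mathcal X)$ to a Hilbert space, then some probability measure $\mu$ satisfies $|Gf|\le\sqrt{\pi/2}\,\|G\|_{\rm op}\|f\|_{L^2(\mu)}$ for all $f$.

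Apply it to $Gf=(P_af)_a\in(\mathbb W^k)^M$. The Sobolev embedding gives $|P_z(f)|\le C\|f\|_{L^2(\mu)}$ for all continuous $f$ and all $z$. By Riesz representation, $P_z$ has a density of $L^2(\mu)$-norm at most $C$. This bounds $\chi$.

Now fix $a$ and functions $w_i\ge0$ with $\sum_{i\le N}w_i\le1$. Take a bounded linear extension from $\mathbb W^k$ to the $2\pi$-periodic Sobolev space of order $k$, whose norm we write $|\cdot|_k$. Let $F_i$ be the extension of $P_aw_i$. By A2, $|\sum_i\pm F_i|_k\le C$ for every choice of signs.

Averaging the square over all signs gives $\sum_i|F_i|_k^2\le C$, and so $\sum_i|F_i|_k\le C\sqrt N$. Choosing the signs to match the real parts, and then the imaginary parts, of one Fourier coefficient gives

$$
\sum_i|\hat F_i(\ell)|\le C(1+|\ell|)^{-k},\qquad \ell\in\mathbb Z^d.
$$

Use the last bound for $|\ell|\le R=N^{1/d}$, and Cauchy–Schwarz for $|\ell|>R$. Then

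$$
\sum_i\|F_i\|\le C\sum_{|\ell|\le R}(1+|\ell|)^{-k}+CR^{d/2-k}\sum_i|F_i|_k\le CN\rho_N.
$$

Summing over $a$ completes the proof. □

## Appendix B: Proof of Theorem 2

It suffices to prove the theorem with $\chi_\mu$ in place of $\chi$, for any $\mu$ with $\chi_\mu<\infty$.

**Lemma 6.** *There is a measure $\omega$ with $\omega(1)\le2\sqrt M\chi_\mu$ such that*

* *(a) $Pw\le\frac14+\omega(w)$ whenever $0\le w\le1$;*
* *(b) $PP_\pi^jf\le\omega(f)$ for all $f\ge0$, all $\pi$ and all $j\ge1$.*

*Proof.* Choose jointly measurable densities $p_z=dP_z/d\mu$, and put

$$
g(y)^2=\sum_a\int p_{x,a}(y)^2\,\mu(dx),\qquad d\omega=(\chi_\mu+\sqrt{\chi_\mu}\,g)\,d\mu.
$$

Since $\mu(g^2)\le M\chi_\mu$, the bound on $\omega(1)$ holds. Part (a) follows from $Pw\le\sqrt{\chi_\mu\mu(w)}\le\frac14+\chi_\mu\mu(w)$.

The density of $PP_\pi$ at $y$ is $\int p_z(x)p_{x,\pi(x)}(y)\mu(dx)\le\sqrt{\chi_\mu}\,g(y)$. This is (b) for $j=1$. It also gives $P_\pi^2f\le\omega(f)$, which implies (b) for $j\ge2$. □

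Let $\Delta(x,a)=V^*(x)-Q^*(x,a)$ be the action gap, and define

$$
D_i(x)=\frac1{t_i}\max\{\Delta(x,a):\ \Delta(x,a)\le2t_i\}.
$$

The next lemma says that an iteration can be slow only if many gaps are comparable to the current loss, up to a factor $H$. Each gap can play this role at only a limited number of iterations.

**Lemma 7.** *Suppose $t_{i+1}>8H^2\beta_i$. Then $t_i>0$, and $\tau_i=t_{i+1}/t_i$ satisfies*

* *(i) $\tau_i\le1-1/(2H)$;*
* *(ii) $\tau_i\le2\|PD_i\|+2H\omega(D_i)$;*
* *(iii) if $\tau_i>19/20$, then $1\le40H\,\omega(\min\{1-\tau_i,D_i\})$.*

*Proof.* Write $\pi'=\pi_{i+1}$, $P'=P_{\pi'}$, $u=V^*-V^{\pi'}$ and $\Delta'=\Delta(\cdot,\pi'(\cdot))$. Then

$$
u=\Delta'+\gamma P'u,\qquad 0\le\Delta'\le u,\qquad t_{i+1}=\gamma\|Pu\|.\tag{7}
$$

Put $\xi(x)=2\max_a|\varepsilon_i(x,a)|+2\gamma H\beta_i$. The Neumann series for $Q_i-Q^{\pi_i}$ gives $|Q_i-Q^{\pi_i}|\le\xi/2$. Greediness gives $T^{\pi'}Q_i-Q_i\ge-\varepsilon_i$, so the Neumann series for $\pi'$ gives $Q^{\pi'}\ge Q_i-\xi/2$. Hence $V^{\pi'}\ge\max_aQ^{\pi_i}(\cdot,a)-\xi$. Therefore

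$$
u\le t_i+\xi,\qquad \sigma:=\|P\xi\|\le2H\beta_i<\frac{t_{i+1}}{4H}.\tag{8}
$$

By (7) and (8), $t_{i+1}<\gamma t_i+t_{i+1}/(4H)$. This forces $t_{i+1}\le t_i$, and (i) follows.

Rescale so that $t_i=1$, and write $D=D_i$. Where $\Delta'\le2$ we have $\Delta'\le D$. Elsewhere, $2<\Delta'\le1+\xi$ gives $\Delta'\le2\xi$. Thus $\Delta'\le D+2\xi$. Expanding $u=\sum_j\gamma^jP'^j\Delta'$ and using Lemma 6(b), we get

$$
\tau_i\le\|PD\|+H\omega(D)+2H\sigma.
$$

Since $2H\sigma<\tau_i/2$, this proves (ii).

For (iii), put $h=1/(2H)$, $\alpha=1-\tau_i\in[h,1/20)$ and $q=1-u+2\xi\ge0$. Since $2\sigma\le h$, we have $\gamma Pu\le1-h-\gamma Pq$. Together with (7), this yields

$$
q\ge(h+\gamma P'q-D)_+,\qquad \alpha\ge\inf_z\big(h+\gamma Pq(z)\big).
$$

Let $s=\lceil4\alpha/h\rceil$. Then $4\alpha\le sh\le5\alpha$ and $s\le H/2$. Put $W=\min\{sh,D\}$, and define

$$
q_0=0,\qquad q_{j+1}=(h+\gamma P'q_j-D)_+.
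$$

By induction, $q_j\le q$ and $q_j\le jh$. For $j<s$ we thus have $h+\gamma P'q_j\le sh$, so $q_{j+1}\ge h+\gamma P'q_j-W$. Hence $q\ge\sum_{j<s}\gamma^jP'^j(h-W)$.

Lemma 6(a) gives $PW\le sh/4+\omega(W)$, and $s\le H/2$ gives $\sum_{j<s}\gamma^j\ge3s/4$. Using Lemma 6(b) for the other $s-1$ terms,

$$
\frac{sh}4\ge\alpha\ge\frac{3sh}4-\frac{sh}4-s\,\omega(W).
$$

So $\omega(W)\ge h/4$. As $W\le5\min\{\alpha,D\}$, (iii) follows. □

**Proof of Theorem 2.** Let $j\in\{0,\dots,N\}$ be minimal such that $t_{i+1}>8H^2\beta_i$ for all $j\le i<N$. Suppose $j<N$. All sums below are over this range of $i$. Call $i$ *fast* if $\tau_i\le19/20$, and *slow* otherwise.

Fix a number $g>0$. Along the fast indices, $t_i$ decreases by a factor of at least $19/20$ at each step. Hence

$$
\sum_{i\text{ fast}:\ g\le2t_i}\frac g{t_i}\le40.
$$

We also have

$$
\sum_{i:\ g\le2t_i}\min\Big\{1-\tau_i,\frac g{t_i}\Big\}\le2+\log(4H).
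$$

Indeed, by (i), the terms with $t_i\ge2Hg$ sum to at most $\frac1{2H}\sum_{l\ge0}(1-\frac1{2H})^l=1$. The remaining indices are consecutive and have $g/2\le t_i<2Hg$. The last contributes at most $1$. For the others, the bounds $1-\tau_i\le\log(t_i/t_{i+1})$ telescope to at most $\log(4H)$.

Apply these two bounds to each positive gap at a state $x$. Pointwise,

$$
\sum_{i\text{ fast}}D_i\le40M,\qquad \sum_i\min\{1-\tau_i,D_i\}\le M(2+\log(4H)).
$$

By (ii) and the definition of $\Lambda$, the fast ratios sum to at most $80M[\Lambda(N-j)+H\omega(1)]$. By (iii), there are at most $40MH\omega(1)(2+\log(4H))$ slow indices. Therefore

$$
\sum_i\tau_i\le S(N-j).
$$

The inequality of arithmetic and geometric means, together with (i), gives $t_N\le\kappa_{N-j}t_j$. This is trivial if $j=N$. Either $j=0$ or $t_j\le8H^2\beta_{j-1}$, which proves (3). For an exact run with $t_N>0$ we have $j=0$, which proves the last claim. □

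## Appendix C: Proof of Theorem 4

The upper bounds follow from Theorem 2 and Lemma 3. Both lower bounds use two actions, and further actions can be duplicates. Constants in this appendix depend only on $k$ and $d$.

### C.1 The factorial lower bound

Let $h=\frac12(4N)^{-1/d}$. Choose points $x_0,\dots,x_{N+1},x_\dagger\in\mathcal X$ at mutual distances at least $h$, and put

$$
\varphi(x)=\int_h^1s^{k-d-1}e^{-|x|^2/s^2}\,ds.
$$

In each of the three cases of (1), $\varphi(0)\ge cN\rho_N$. The Fourier transform satisfies

$$
0\le\hat\varphi(\zeta)=\pi^{d/2}\int_h^1s^{k-1}e^{-s^2|\zeta|^2/4}\,ds\le C(1+|\zeta|)^{-k}e^{-h^2|\zeta|^2/8}.
$$

Let $F=N^{-1}\sum_{j=0}^Nf_j\,\varphi(\cdot-x_{j+1})$ with $|f_j|\le1$. By Plancherel's theorem and the separation of the points,

$$
J_k(F)^2\le\frac C{N^2}\int\Big|\sum_jf_je^{-\mathrm i\zeta\cdot x_{j+1}}\Big|^2e^{-h^2|\zeta|^2/4}d\zeta
\le\frac C{N^2h^d}\sum_{j,l}e^{-|x_{j+1}-x_{l+1}|^2/h^2}\le C.\tag{9}
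$$

The action *continue* has reward zero. From $x$ it moves to $x_j$ with probability $b\,\varphi(x-x_{j+1})/N$ for $0\le j\le N$, and otherwise to $x_\dagger$. By (9) and the Sobolev embedding, these are probabilities for a small constant $b>0$.

Put $\lambda=\gamma b\varphi(0)/N\in[c\rho_N,1]$. Choose a smooth $g:\mathcal X\to[0,1]$ with $g(x_\dagger)=0$ and $g(x_j)=(\lambda/2)^j$ for $j\le N$. The action *stop* has reward $-g(x)$ and moves to $x_\dagger$. By (9), A2 holds with a constant $B_0(k,d)$.

Here $V^*=0$. Start with the policy that always stops, so that $0<t_0\le1$. By monotonicity, $V^{\pi_i}(x_\dagger)=0$ for all $i$. If $\pi_i$ stops at $x_i$, where $i\le N$, then

$$
Q^{\pi_i}(x_{i+1},\text{continue})\le-\lambda g(x_i).
$$

For $i<N$ this is strictly less than $-g(x_{i+1})=Q^{\pi_i}(x_{i+1},\text{stop})$. Thus $\pi_{i+1}$ stops at $x_{i+1}$. By induction the display holds for $i=N$, so $t_N\ge\lambda(\lambda/2)^N$. The extra factor $\lambda\ge c/N\ge c2^{-N}$ is absorbed into the constant, which proves (5). □

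### C.2 The lower bound in the horizon

We build two rings of states that take turns incrementing a binary counter. We work with costs, that is, negative rewards. Let $m\ge4$ and put

$$
w=m^{-k-2},\qquad c_l=(w/4)^l,\qquad \eta=2^m/H,\qquad u_n=2^m-1-n.
$$

Choose $m$ maximal subject to $8m\eta\le c_7$. Then $2^m\ge cH/(\log H)^{7k+15}$. If there is no such $m$, then $H$ is bounded and the range in (6) is empty for small $c$.

**The counter.** For $0\le n<2^m$, let $b_j(n)$, $0\le j<m$, be the bits of $n$. Let $s_j=\prod_{i<j}b_i$, $0\le j\le m$, be the carries. Let $\mathcal G$ consist of these symbols and their complements $\bar f=1-f$, so that $|\mathcal G|=4m+2$. Each $f\in\mathcal G$ has a list $I_f$ of at most $m$ symbols and an integer $\theta_f\in[-1,m]$ such that, for $n<2^m-1$,

$$
f(n+1)=1\iff\sum_{g\in I_f}g(n)\le\theta_f.\tag{10}
$$

The lists are as follows.

* For $b_j$, take $(\bar b_j,\bar s_j,s_{j+1},s_{j+1})$ and threshold $1$. This works because $b_j(n+1)=b_j(n)+s_j(n)-2s_{j+1}(n)$.
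* For $s_j$, take $(b_0,\bar b_1,\dots,\bar b_{j-1})$ and threshold $0$. The list is empty for $j=0$.
* For a complement $\bar f$, complement each entry of $I_f$ and use the threshold $|I_f|-\theta_f-1$.

**The finite MDP.** There are two identical rings, and primes refer to the other ring. A ring has states $o_0,\dots,o_6$, of which $o_0$ is the *hub*. It also has states $y(f,l)$ for $f\in\mathcal G$ and $1\le l\le6$, and $y(\bar b_j,7)$ for $0\le j<m$. From $o_l$ with $l\ge1$, both actions lead to $o_{l-1}$ at no cost. Elsewhere the action *follow* is free and the action *exit* has a cost.

| State | Follow | Exit | Cost of exit |
|---|---|---|---|
| $o_0$ | uniform on the $y(\bar b_j,7)$ | $o_0'$ | $1/2$ |
| $y(f,1)$ | $o_0$ | $y'(g,6)$ with probability $w$ per entry $g$ of $I_f$, else $o_6'$ | $1-\gamma wc_6(\theta_f+\frac12)$ |
| $y(f,l)$, $2\le l\le6$ | $y(f,l-1)$ with probability $w$, else $o_{l-1}$ | $o_{l-1}$ | $c_l$ |
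| $y(\bar b_j,7)$ | $y(\bar b_j,6)$ with probability $w$, else $o_6$ | $o_6$ | $c_{7,j}=m(1-\gamma^8)2^j/\gamma$ |

We have $0<c_{7,j}\le8m\eta\le c_7$, and the exit cost at level 1 is at least $7/8$. Always following is free, so $V^*=0$.

For $1\le p\le6$, say that a ring is in *phase* $(n,p)$ if its policy is the following.

* The hub exits if and only if $p\le2$.
* For $l\le6$, $y(f,l)$ exits if and only if $f(n)=1$ and either $l=p=1$ or $2\le p\le l$.
* For $p\ge2$, $y(\bar b_j,7)$ exits if and only if $\bar b_j(n)=1$. For $p=1$, it exits if and only if $\bar b_j(n-2)=1$.

Suppose that the rings are in phases $(n_0,p_0)$ and $(n_0-1,p_0+3)$, with $p_0\le3$ and $n_0<2^m-1$. We claim that one exact iteration moves each ring from $(n,p)$ to $(n,p+1)$ if $p<6$, and from $(n,6)$ to $(n+2,1)$. The new pair of phases then has the same form.

**Evaluation.** Consider a ring in phase $(n,p)$, and let $U$ be the cost-to-go of its hub. The cost-to-go of $o_l$ is $\gamma^lU$. Write that of $y(f,l)$ as $\gamma^lU+E(f,l)$.

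For $p\ge2$, the table gives

$$
E(f,l)=c_lf(n)\,\mathbb I_{\{l\ge p\}}\quad(l\le6),\qquad E(\bar b_j,7)=c_{7,j}\bar b_j(n).
$$

So for $p\ge2$ the action-cost of following at the hub is

$$
\gamma^8U+(1-\gamma^8)u_n.\tag{11}
$$

Hence $U=u_n$ for $p\ge3$. For $p\le2$ we get $U=\frac12+\gamma u_{n-1}\in(u_n,u_n+2)$. It follows that $U-U'\le\frac12$ for $p\le2$, that $U-U'<0$ for $3\le p\le5$, and that $U-U'=1$ for $p=6$.

At $y(f,1)$, the action-cost of exiting minus that of following is

$$
X_f=1-(U-U')+\gamma w\Big[\sum_{g\in I_f}E'(g,6)-c_6\big(\theta_f+\tfrac12\big)\Big]+\zeta,\tag{12}
$$

where $\zeta=(1-\gamma)U-(1-\gamma^7)U'$ and $|\zeta|\le7\eta<c_7\le\gamma wc_6/2$.

If $p=1$, the other ring has $E'\ge0$ by the formulas above, so $X_f\ge1/4\ge c_1$. Then $E(f,l)=f(n)(\gamma w)^{l-1}X_f$ for $l\le6$. This is at least $c_l$ if $f(n)=1$ and is zero otherwise. In particular, $E\ge0$ in every phase.

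**Improvement.** We check each kind of state. All comparisons are strict.

*Level 1.* For $p\le5$, (12) gives $X_f\ge1/4$, so the state follows. For $p=6$, the other ring is in phase $(n+1,3)$ and $E'(g,6)=c_6\,g(n+1)$. By (10) and (12), the state exits exactly when $f(n+2)=1$.

*Levels $2\le l\le7$.* Relative to $\gamma^lU$, following costs $\gamma wE(f,l-1)$. Exiting costs a positive amount that is at most $c_l<\gamma wc_{l-1}$. Since $E(f,l-1)$ is either zero or at least $c_{l-1}$, the state exits exactly when $E(f,l-1)>0$. This happens exactly when $f(n)=1$ and $l\ge p+1$.

*The hub.* For $p=1$, following costs at least $\gamma^8U+(1-\gamma^8)u_{n-2}>U$, so the hub still exits. For $p=2$, (11) is less than $U$, so it follows. For $3\le p\le5$, exiting costs $\frac12+\gamma U'\ge\frac12+U'-\eta>U$, so it still follows. For $p=6$, exiting costs at most $U-\frac12$, so it exits.

This proves the claim. Start in phases $(1,3)$ and $(0,6)$. All costs-to-go are then at most $2^m$, so $t_0\le2^m$. After $3\cdot2^{m-2}$ iterations, one ring is in phase $(2^{m-2},6)$. The loss at its state $o_1$ is

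$$
\gamma u_{2^{m-2}}\ge3\cdot2^{m-2}-2\ge2^{m-1}.
$$

Since $t_i$ is nonincreasing, $t_N\ge t_0/2$ for all $N\le3\cdot2^{m-2}$.

**Embedding in $\mathcal X$.** Divide the states into 28 types: in each ring, each $o_l$ is one type, and each level of the states $y$ is one type. Setting $w=0$ in the table gives transition laws $\bar P_{T,a}$ that depend only on the type $T$ and the action. For a state $y$ of type $T(y)$,

$$
|P_{y,a}(f)-\bar P_{T(y),a}(f)|\le2mw\|f\|.
$$

Fix 28 disjoint closed cubes in $\mathcal X$ and a smooth partition of unity $(\vartheta_T)$ with $\vartheta_T=1$ on the cube of type $T$. Place the at most $4m+2$ states of type $T$ at the centers of disjoint balls of radius $c/m$ in that cube. Let $\psi_y$ be a smooth bump supported in the ball of $y$, with $0\le\psi_y\le1$, $\psi_y(y)=1$ and $J_k(\psi_y)\le Cm^k$. Define

$$
P_{x,a}=\sum_T\vartheta_T(x)\bar P_{T,a}+\sum_y\psi_y(x)\big(P_{y,a}-\bar P_{T(y),a}\big),\qquad r(x,a)=\sum_y\psi_y(x)\,r(y,a).
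$$

Each $P_{x,a}$ is a convex combination of probability measures on the finite state set. The new MDP agrees with the finite one on that set, so the run there and the bounds on $t_0$ and $t_N$ are unchanged. Moreover,

$$
J_k(P_af)\le C(1+m\cdot m^k\cdot mw)\|f\|\le B_0\|f\|.
$$

Finally, $\sum_y\sup_zP_z(\{y\})\le14+2+12(4m+2)\cdot2w\le43$. Taking $\nu$ proportional to these suprema gives $C_\nu\le43$. This proves (6). □

## Appendix D: Proof of Corollary 5

For fixed $\gamma$, (4), (5) and $\rho_N\ge1/N$ give $\mathcal R_N^{1/N}\asymp\rho_N$. Hence $-\log\mathcal R_N\sim\min(1,k/d)\,N\log N$, and inverting gives the asymptotic formula for $N(L)$.

For the uniform lower bound, (5) gives $N(L)\ge cL/\log L$, and (6) gives $N(L)\ge cH/(\log H)^{7k+15}$.

For the uniform upper bound, recall that $\rho_N\le CN^{-1/2}$. By (4), there is $K=CH\log H\ge1$ such that $\mathcal R_N\le(K/N)^{N/2}$ for all $N\ge K$. If $L\le K^4$, then $N=\lceil e^2K+L\rceil$ suffices, and $L\le C(\log H)L/\log L$. If $L>K^4$, take $N=\lceil8L/\log L\rceil\ge\sqrt L$. Then $\mathcal R_N\le L^{-N/8}\le e^{-L}$. □

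Standard facts on MDPs used above can be found in [2], and those on Sobolev spaces in [14].

## References

[1] A. Antos, Cs. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71:89–129, 2008.

[2] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[3] A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. In *NIPS*, 2011.

[4] A.-m. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized policy iteration. In *NIPS*, 2008.

[5] A.-m. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized policy iteration with nonparametric function spaces. *JMLR*, 17(139):1–66, 2016.

[6] A.-m. Farahmand, R. Munos, and Cs. Szepesvári. Error propagation for approximate policy and value iteration. In *NIPS*, 2010.

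[7] J. Fearnley. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

[8] J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. In *SODA*, 2016.

[9] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *LICS*, 2009.

[10] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[11] R. Hollanders, J.-C. Delvenne, and R. M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In *IEEE CDC*, 2012.

[12] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[13] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

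[14] W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000.

[15] R. Munos. Error bounds for approximate policy iteration. In *ICML*, 2003.

[16] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49:237–323, 2012.

[17] M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4:60–69, 1979.

[18] T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.

[19] M. S. Santos and J. Rust. Convergence properties of policy iteration. *SIAM Journal on Control and Optimization*, 42:2094–2115, 2004.

[20] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41:758–774, 2016.

[21] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36:593–603, 2011.

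[22] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
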